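# LEARNING PARITY WITH A PRODUCT OF ATTENTION HEADS: A SPEED LIMIT FOR THE CURRICULUM AND A LOGARITHMIC STEP-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-layer transformer that multiplies the outputs of softmax heads learns $k$-parity on $d$ bits when its chain-of-thought (CoT) is deleted one token at a time. The matching obstruction to training without CoT requires both population gradients and an exactly symmetric initialization. We study what remains without this symmetry. If no head initially gives most of its attention to a secret bit, population gradient descent (GD) with step sizes at most 2 needs $\Omega(2^{k/2}/k)$ steps, for any number of heads. Versions hold for sufficiently large fixed batches and for online SGD, with no injected noise. Consequently, with at most $d$ heads, step sizes at most 2 and sufficiently large batches, a polynomial-time prefix-deletion curriculum that fits each stage needs $\Omega(k/\log d)$ stages on a random secret, from every secret-independent initialization. The step-size restriction is necessary. We construct one initialization and one schedule, with step sizes at most $200\log d$, under which exact population GD learns every parity of degree at least six in polynomially many steps, without any CoT. This construction relies on exponentially accurate gradients. For dense parity, it shows that the peak step size needed for efficient direct population training is $\Theta(\log d)$.

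## 1 INTRODUCTION

Stepwise internalization trains a model on a reasoning trace and then shortens the trace until only the answer is left (Deng et al., 2024). Anonymous (2027), henceforth the *source paper*, proves that this procedure learns $k$-parity in a one-layer multi-head softmax model with a product readout. It uses $k$ stages, each of which moves one head from a beginning-of-sequence (BOS) sink to a secret bit.

The source paper also shows that direct training fails on dense parity, whatever the step sizes. That proof uses symmetry: a head that starts with equal logits on the secret bits keeps them equal. Sampling error or a perturbation of the initial logits invalidates the argument. In particular, it does not cover the finite-sample algorithm of the positive result. Statistical query (SQ) bounds do not fill the gap, because they require perturbed gradients. So it is open whether a better initialization could remove most of the stages, or all of them.

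The answer depends on the step size. We identify a restoring force in this architecture: on every input, the label-free part of the gradient opposes any attention weight above one half. With small steps, only the label can create such a majority, and its average effect is exponentially small while many secret bits lack one. With logarithmic steps, the restoring force can overshoot, and the overshoot can be steered by an exponentially small signal.

We prove the following.

- **A speed limit.** With step sizes at most 2, acquiring $m$ bits on which no head has a majority takes $2^{m/2-o(m)}$ population steps or more (Theorem 1). If initial weights $1/2+O(1/m)$ are allowed, the bound persists and its exponent is attained (Proposition 1). We also treat large fixed batches and online SGD (Corollary 1, Theorem 2).
- **A nearly linear number of stages.** With at most $d$ heads, step sizes at most 2 and sufficiently large batches, no secret-independent initialization lets GD fit every stage of a prefix-deletion curriculum with $o(k/\log d)$ stages in polynomial time, except with small probability over the secret (Theorem 3).
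- **A step-size threshold.** From a designed initialization concentrated on BOS, exact population GD with a fixed schedule of step sizes $O(\log d)$ learns every parity of degree at least six without CoT (Theorem 4). For dense parity, the order $\log d$ is optimal (Corollary 2).

## 2 Related work

**CoT internalization.** Kim & Suzuki (2025) prove that explicit CoT makes parity efficiently learnable. Tsilivis et al. (2026) internalize the trace one token at a time with linear attention. Huang et al. (2026) need only $\log_2k$ stages, using a gated multi-layer model and a tree-shaped trace. Theorem 3 limits such savings for prefix deletion in the source paper's model. We borrow from the source paper its probabilistic reading of Fourier coefficients, its staggered head scales, and the observation that the odds of nearly saturated heads drift at a common rate.

**Hardness of gradient training.** The classical parity lower bounds allow errors in the queries or gradients (Kearns, 1998; Shalev-Shwartz et al., 2017). In that model they give stronger rates for sparse parity than ours. Bounds for fixed parities add Gaussian noise to the updates (Shoshani & Shamir, 2025; Abbe et al., 2025). Barzilai & Shamir (2026) analyze unmodified SGD on multi-index targets, assuming i.i.d. initial weights, small steps and a bounded gradient condition number. Our SGD bound is specific to one architecture, but it needs neither random initial weights nor a condition number, and it permits constant steps with batch size one. Dong (2026) combines a label-free restoring drift with the method of Hajek (1982) in a different attention model; Theorem 2 follows the same general plan.

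**Precision and large steps.** Precise gradients can evade SQ bounds on networks built to simulate other algorithms (Abbe & Sandon, 2020; Abbe et al., 2021). In Theorem 4 the architecture and loss are given, and only the initial point and the step sizes are chosen. The proof uses a period-two orbit beyond the edge of stability, of the kind studied by Chen & Bruna (2023). Ahn et al. (2023) prove a step-size transition for a different task, learning threshold neurons.

Table 1: Results on direct training in the product-of-heads model.

| | Gradients | Initialization | Step sizes | Outcome |
|---|---|---|---|---|
| Source, Theorem 2 | population | key-symmetric | any | dense parity is never learned ($H\le d$) |
| Source, Proposition 3 | population or empirical | diffuse random, $H=\Theta(d)$ | bounded sum | even one bit is slow |
| Theorems 1, 2 | population, large batch or online | no majority on secret bits | up to a small multiple of $\log k$ | slow |
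| Theorem 4 | exact population | designed, near BOS | at most $200\log d$ | polynomially many steps |

## 3 Preliminaries

**Notation.** We write $\sigma(v)=1/(1+e^{-v})$ and $\chi_A(x)=\prod_{a\in A}x_a$. An unmarked expectation is over uniform $x\in\{\pm1\}^d$. A superscript $+$ denotes a value after one update.

### 3.1 Task settings

The secret is a tuple $(t_1,\dots,t_k)$ of distinct indices in $[d]$. The CoT lists its prefix parities. After $s-1$ tokens are deleted from the left, the first output position, called row 0, must predict $x_{t_1}\cdots x_{t_s}$ from $x$ alone. Direct training is the case $s=k$.

In the source model, different rows have disjoint parameters and are trained by teacher forcing. Row 0 therefore evolves independently, and it is the final predictor. We describe only this row.

### 3.2 Model

The keys are $0,1,\dots,d$, where key 0 is BOS and $x_0=1$. With $H\ge1$ heads,
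$$
p_{hb}=\frac{e^{w_{hb}}}{\sum_{b'=0}^de^{w_{hb'}}},\qquad u_h(x)=\sum_{b=0}^dp_{hb}x_b,\qquad f_W(x)=\prod_{h=1}^Hu_h(x).
$$
The sink scores $w_{h0}$ are fixed, and $W$ collects the other logits.

**Fourier coefficients.** Let each head independently draw a key from its attention distribution. Let $\mu_W(A)$ be the probability that $A$ is the set of non-BOS keys drawn an odd number of times. Expanding the product gives $f_W=\sum_A\mu_W(A)\chi_A$. Hence
$$
\mathrm{Err}_A(W):=\mathbb E(f_W-\chi_A)^2\ge(1-\mu_W(A))^2\ge1-2\mu_W(A).\tag{1}
$$

**Training.** A step with target $A$, size $\eta\ge0$ and input distribution $\nu$ is
$$
W^+=W+\eta\,\mathbb E_\nu[(\chi_A-f_W)\nabla f_W].\tag{2}
$$
Population GD takes $\nu$ uniform. Empirical GD takes the empirical distribution of a batch, which may be reused. Online SGD draws a fresh batch at each step. The iterates are $W^r$, and the *training time* is $T_r=\sum_{i<r}\eta_i$.

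The *bias* of $\nu$ is $\max_{S\ne\varnothing}|\mathbb E_\nu\chi_S|$. It is zero in population. For $n$ uniform samples, Hoeffding's inequality and a union bound make it at most $\sqrt{2\log(2^{d+1}/p)/n}$ with probability at least $1-p$.

**Claimed keys.** For $a\in[d]$, define the log-odds
$$\ell_{ha}=\log\frac{p_{ha}}{1-p_{ha}}.$$
Head $h$ *claims* $a$ if $\ell_{ha}>0$. A key is *unclaimed* if no head claims it. All keys are unclaimed when every head puts at least half its attention on BOS. For $d\ge2$, the same holds at every key-symmetric initialization.

## 4 Main results

### 4.1 A speed limit

**Theorem 1 (Speed limit).** *Let $K\subseteq[d]$ have size $m\ge1$. Fix $\lambda\ge0$ and $\varepsilon>0$, and put $\beta=\sigma(\lambda+\varepsilon)^{m/2}$. Suppose that initially $\ell_{ha}\le\lambda$ for all heads $h$ and all $a\in K$. Suppose every step has a target containing $K$, size at most $\lambda+2$, and bias at most $\kappa$. Then for every $A\supseteq K$,*
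$$
\mathrm{Err}_A(W^r)\ge1-2\beta\qquad\text{whenever}\qquad T_r\le\frac{\varepsilon}{2(\beta+\kappa)}.
$$

The statement is deterministic and does not depend on $H$. It applies to each individual parity, including the full parity.

Two choices of parameters will be used. First take $\lambda=\varepsilon=1/m$, and use $\sigma(v)\le e^{v/2}/2$. For initial log-odds at most $1/m$ on $K$ and step sizes at most 2,
$$
\mathrm{Err}_A(W^r)\ge1-4\cdot2^{-m/2}\qquad\text{whenever}\qquad T_r\le\frac1{4m(2^{-m/2}+\kappa)}.\tag{3}
$$
Next take $\lambda=\theta\log m$ with $0<\theta<1$ and $\varepsilon=1$, and use $\sigma(v)\le\exp(-e^{-v}/2)$ for $v\ge0$. For $K$ initially unclaimed and population steps of size at most $\theta\log m$,
$$
\mathrm{Err}_A(W^r)\ge1-2e^{-m^{1-\theta}/11}\qquad\text{whenever}\qquad T_r\le\tfrac12e^{m^{1-\theta}/11}.\tag{4}
$$

The exponent in (3) cannot be improved under its hypotheses.

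**Proposition 1 (Sharpness).** *Let $|A|=m\ge2$ be even, $H=m$, and $0<\varepsilon<1$. There is an initialization, depending on $A$, with all $\ell_{ha}\le1/m$, from which population GD with step size 1 reaches $\sup_x|f_W-\chi_A|\le\varepsilon$ in $O(2^{m/2}m^3\varepsilon^{-2}\log(2m/\varepsilon))$ steps.*

Bound (3) also separates the curriculum from direct training for the source paper's finite-sample algorithm, already at logarithmic degree.

**Corollary 1 (Matched empirical separation).** *Use the initialization, step size, $k$ batches and total iteration budget of the source paper's Theorem 1, with accuracy exponent $c$. There is a constant $C$, depending only on its fixed exponents, such that the following holds for $k\ge C\log d$ and large $d$. For every secret, with probability at least $1-kd^{-(c+4)}$, direct empirical GD has squared error at least $1-4\cdot2^{-k/2}$ at every iterate.*

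For fresh samples, large batches are unnecessary.

**Theorem 2 (Online SGD).** *Let $A$ contain $m\ge1$ initially unclaimed keys. Run online SGD on $\chi_A$ with batch size $n$ and prescribed step sizes in $[0,\bar\eta]$, where $\bar\eta>0$. Fix $\lambda>0$ and put*
$$\beta=\exp\!\big(-\tfrac m4e^{-\lambda-2\bar\eta-2}\big).$$
*If $N\bar\eta\le1/(2\beta)$, then $\mathrm{Err}_A(W^r)\ge1-2\beta$ for all $r\le N$, except with probability at most*
$$NHm\exp\!\Big(-\frac{n\sinh\lambda}{4\bar\eta}\Big).$$

Suppose $H$ is polynomial in $m$. Taking $\bar\eta=\min\{1,n/m\}$ and $\lambda=1$ shows failure for $e^{\Omega(m)}$ steps with high probability. Taking $n=1$, $\bar\eta=\frac18\log m$ and $\lambda=\frac12\log m$ shows failure for $e^{\Omega(m^{1/4})}$ steps.

### 4.2 Number of deletion stages

An *$L$-stage curriculum* is a fixed sequence $1=k_1<\dots<k_L=k$, with $k\ge2$. In stage $i$, row 0 is trained on the prefix of length $k_i$. The initialization, batches, step sizes and stage lengths may depend on independent randomness and on the past parameters and data of row 0. They may not otherwise depend on the secret. A stage is *fitted* if it ends with squared error below $1/4$ on its own target.

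**Theorem 3 (Stage lower bound).** *Let $H\le d$ and $T\ge1$, and draw the secret tuple uniformly at random. Use step sizes at most 2 and total training time at most $T$. If*
$$L\le\frac{k}{8\log_2(8kT)},$$
*then the probability that all batches have bias at most $1/(8kT)$ and all stages are fitted is at most $e^{-k/(8L)}\le1/(8kT)$. If $2H+k\le d$, the same bound holds when only the last stage is required to be fitted.*

The source paper's parameters have polynomial $T$ and satisfy the bias condition with high probability. In this regime, its $k$ stages are optimal up to a factor $O(\log d)$, even if the initialization is redesigned. Theorems 1–3 also hold when the sink scores are trained.

### 4.3 End-to-end training with logarithmic step sizes

**Theorem 4 (Learning without CoT).** *Fix $c\ge1$, let $d$ be sufficiently large, and take $H=d$. There are*

- *an initialization with logits of polynomial magnitude, in which every head puts attention at least $1-d^{-8}$ on BOS, and*
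- *a sequence of $N=O(d^{11}+d^{2c+3})$ step sizes in $[1,200\log d]$,*

*both depending only on $d$ and $c$, with the following property. For every $A\subseteq[d]$ with $|A|\ge6$, exact population GD on $\chi_A$ satisfies*
$$\sup_x|f_{W^N}(x)-\chi_A(x)|\le d^{-c}.$$

Thus key symmetry in the source paper's Theorem 2 cannot be replaced by independence from the secret, even together with concentration on BOS. All but $d$ of the steps have size 1 or 20. The construction amplifies exponentially small differences, so it is consistent with SQ bounds, and we claim no finite-sample version.

All keys are unclaimed at this initialization. Combining Theorem 4 with (4) gives the threshold.

**Corollary 2 (Critical step size).** *Fix $\alpha\in(0,1]$, let $|A|=k\ge d^\alpha$, and let $d$ be large. From the initialization of Theorem 4, exact population GD learns $\chi_A$ in polynomially many steps with step sizes at most $200\log d$. From that initialization, or any other that leaves $A$ unclaimed, step sizes at most $\theta\log k$ with fixed $\theta\in(0,1)$ require $\exp(\Omega(k^{1-\theta}))$ steps to reach squared error $1/2$.*

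## 5 Proof overview

### 5.1 Small steps cannot create a majority

The log-odds $\ell=\ell_{ha}$ are concave in the logits. With $g=\langle\nabla\ell,\nabla f\rangle$, update (2) therefore gives
$$
\ell^+\le\ell-\eta\,\mathbb E_\nu[fg]+\eta\,\mathbb E_\nu[\chi_Ag],\tag{5}
$$
with no discretization error. When $\ell\ge0$, we show that $fg\ge\frac12\sinh(\ell)g^2$ on every input. So the label-free term pushes $\ell$ down, with a strength that also controls the sampling variance.

The label term is at most $2\eta(\mu_W(A)+\kappa)$. A spanning-forest argument gives $\mu_W(A)\le\rho^{m/2}$ whenever all attention weights on $m$ secret keys are at most $\rho\ge1/2$. The bounds on log-odds and on correlation then sustain each other (Appendix A).

### 5.2 A change of step size reveals a secret bit

In the construction, head $j$ chooses between BOS and key $j$. Staggered initial odds bring the heads to the balanced state one at a time. There the label displaces the equilibrium by a tiny amount towards the correct choice.

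Making this equilibrium unstable amplifies the distance from it, which need not have a useful sign. However, the equilibrium moves as the other heads drift, and the balanced head lags behind it. We compute the lag to second order and find that it increases with the step size. Switching from step size 1 to 20 therefore leaves the head slightly ahead of its new path, on the correct side.

This offset grows into a period-two orbit whose phase records whether $j\in A$. One step of size $O(\log d)$ then saturates the head. Three heads are deliberately saturated on the wrong side until the end, which keeps the label from disturbing the arrival order (Appendix C).

## 6 Conclusion

With bounded steps, the product-of-heads model needs intermediate supervision for a reason that survives asymmetry and sampling error. For exact population gradients on dense parity, the obstruction ends at step sizes of order $\log d$. The factor $\log d$ between the upper and lower stage counts remains open. So does the behavior of a reused batch beyond the horizon in (3). Our lower bounds do not cover adaptive optimizers such as Adam.

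## A PROOF OF THE SPEED LIMIT

### A.1 The two parts of the gradient

Fix a head and a key $a\in[d]$, and omit the head index. Let $q=1-p_a$, and let $U$ be the product of the other heads' outputs, so $|U|\le1$. The function $\ell=w_a-\log\sum_{b\ne a}e^{w_b}$ is concave, which proves (5). Since $\partial f/\partial w_b=Up_b(x_b-u)$,
$$
g=U\Big[p_a(x_a-u)-\sum_b\frac{p_b^2}{q}(x_b-u)\Big].\tag{6}
$$
Sums over $b$ in this subsection range over the trainable keys other than $a$. The estimates hold whether or not these include BOS.

**Lemma 1 (Restoring force).** *On every input, $|g|\le1$. Moreover:*

1. *If $\ell\le0$, then $-fg\le\tanh(|\ell|/2)$.*
2. *If $\ell\ge0$, then $fg\ge\frac12\sinh(\ell)\,g^2$ and $\frac12\sinh(\ell)\,|g|\le1$.*

*Proof.* Put $\tau=2p_a-1=\tanh(\ell/2)$. Let $D\le q$ be the total attention on keys whose value differs from $x_a$. Then $\hat u:=x_au=1-2D\ge\tau$. By (6), $g=Ux_a\psi$ and $fg=U^2\hat u\psi$, where
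$$
\psi=2Dp_a-2D\sum_{b:x_b=x_a}\frac{p_b^2}q+2(1-D)\sum_{b:x_b\ne x_a}\frac{p_b^2}q.
$$
As $p_b\le q$, the two sums are at most $q-D$ and $D$. Also $p_a\le1-D$. Therefore
$$2D(\tau+D)\le\psi\le4D(1-D)=1-\hat u^2.$$
The left side is at least $-2D(1-D)$, so $|\psi|\le1$ and $|g|\le1$.

Suppose $\tau\le0$. If $\hat u<0$, then $|\hat u\psi|\le|\hat u|\le|\tau|$. If $\hat u\ge0$, then $D\le1/2$, so $\psi\ge\tau$ and $-\hat u\psi\le|\tau|$. This proves the first part.

Suppose $\tau\ge0$. Then $0\le\psi\le1-\tau^2$. Since $\frac12\sinh\ell=\tau/(1-\tau^2)$,
$$\tfrac12\sinh(\ell)\psi\le\tau\le\hat u\le1.$$
This gives the bound on $|g|$. Multiplying by $U^2\psi$ gives the bound on $fg$. □

**Lemma 2 (Label term).** *If $\nu$ has bias at most $\kappa$, then $\mathbb E_\nu[\chi_Ag]\le2\mu_W(A)+2\kappa$.*

*Proof.* Write $g=g_+-g_-$, where
$$
g_+=Up_ax_a+f\sum_b\frac{p_b^2}q,\qquad g_-=p_af+U\sum_b\frac{p_b^2}qx_b.
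$$
Each has nonnegative Fourier coefficients with sum $p_a+\sum_bp_b^2/q\le1$. Each of the two summands of $g_+$ is coefficientwise at most $f$. Thus the coefficient of $\chi_A$ in $g$ is at most $2\mu_W(A)$. The other coefficients have total absolute value at most 2, and contribute at most $2\kappa$. □

### A.2 Correlation without a majority

The last step of the next proof is the standard device of conditioning outside a basis, as in Odlyzko (1988).

**Lemma 3 (Forest bound).** *Let $K\subseteq A$, $|K|=m$ and $1/2\le\rho<1$. If $p_{ha}\le\rho$ for all $h$ and all $a\in K$, then $\mu_W(A)\le\rho^{m/2}$.*

*Proof.* Merge all keys outside $K$ into one symbol $*$. It suffices to bound the probability that every key of $K$ is drawn an odd number of times. This probability is affine in each head's vector $(p_{ha})_{a\in K}$. We may therefore assume that each vector is a vertex of the polytope $\{0\le p_a\le\rho,\ \sum_ap_a\le1\}$.

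Since $\rho\ge1/2$, the vertices are $0$, $\rho e_a$ and $\rho e_a+(1-\rho)e_b$ with $a\ne b$. So each head either always draws $*$, or chooses between two symbols with probabilities $\rho$ and $1-\rho$. Regard heads of the second kind as edges of a multigraph on $K\cup\{*\}$.

If a key of $K$ is isolated, the probability is zero. Otherwise a spanning forest has at least $m/2$ edges. Switching the choice of an edge $\{a,b\}$ adds $e_a+e_b$ to the vector of counts in $\mathbb F_2^K$, where $e_*=0$. For forest edges these vectors are linearly independent, since every nonempty set of forest edges has a leaf other than $*$.

Condition on all heads outside the forest. At most one joint choice of the forest heads makes every count odd. Its probability is at most $\rho^{m/2}$. □

### A.3 Deterministic and stochastic updates

*Proof of Theorem 1.* We show by induction, throughout the stated time range, that
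$$\ell_{ha}(W^r)\le\lambda+2(\beta+\kappa)T_r\qquad(h\in[H],\ a\in K).$$
At such an iterate these log-odds are at most $\lambda+\varepsilon$. Lemma 3 gives $\mu_{W^r}(A)\le\beta$ for every $A\supseteq K$. By Lemma 2, the label term in (5) is at most $2\eta_r(\beta+\kappa)$.

If $\ell\ge0$, Lemma 1 bounds the other two terms of (5) by $\ell$. If $\ell<0$, it bounds them by
$$-|\ell|+(\lambda+2)\tanh(|\ell|/2)\le\lambda.$$
Hence $\ell^+\le\max\{\ell,\lambda\}+2\eta_r(\beta+\kappa)$, which closes the induction. Now apply (1). □

*Proof of Theorem 2.* Let $K$ consist of the $m$ unclaimed keys. Let $r_*$ be the first time that some $\ell_{ha}$ with $a\in K$ exceeds $\lambda+2\bar\eta+2$. Before $r_*$, Lemma 3 gives $\mu_W(A)\le\beta$. It remains to bound $\Pr(r_*\le N)$.

Put $\xi=n\sinh(\lambda)/(4\bar\eta)$ and fix $(h,a)$. Consider a step $r<r_*$ at which $\ell=\ell_{ha}>\lambda$, and set $\gamma=\xi\eta_r/n\le\frac14\sinh\ell$. Lemma 1 gives $|\gamma g|\le1/2$ and $\gamma^2g^2\le\gamma fg$. Using $e^{y-y^2}\le1+y$ for $|y|\le1/2$, and then Lemma 2,
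$$
\mathbb E\,e^{\gamma(\chi_A-f)g}\le1+\gamma\,\mathbb E[\chi_Ag]\le e^{2\gamma\beta}.
$$
The $n$ samples are independent of each other and of the past. By (5), the conditional expectation of $e^{\xi(\ell^+-\ell)}$ is at most $e^{2\xi\bar\eta\beta}$.

For a fixed $s\in[N]$, consider
$$Z_r=\exp\{\xi[\ell^r-\ell^s-2\bar\eta\beta(r-s)]\},\qquad r\ge s,$$
stopped at the first $r\ge s$ with $\ell^r\le\lambda$ or $r\ge r_*$. It is a nonnegative supermartingale starting at 1. Its stopped value at time $N$ exceeds $e^\xi$ with probability at most $e^{-\xi}$.

Suppose $r_*\le N$, and choose a pair $(h,a)$ that crosses at $r_*$. Let $s-1$ be the last earlier time with $\ell\le\lambda$. Since $|(\chi_A-f)g|\le2$, we have $\ell^s\le\lambda+2\bar\eta$. The corresponding process stops at $r_*$ with value greater than $e^{\xi(2-2N\bar\eta\beta)}\ge e^\xi$. A union bound over $(s,h,a)$ finishes the proof. □

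## B CONSEQUENCES AND SHARPNESS

*Proof of Corollary 1.* The source paper's Specification 1 fixes exponents, which we call $R_0\ge1$ and $Q_0\ge8R_0$. Its step size is $\eta=d^{-Q_0}$, and each of the $k$ stages has at most $\lceil d^{R_0}/\eta\rceil$ steps. Each batch has bias at most $d^{-Q_0}$, except with probability $d^{-(c+4)}$. All keys are initially unclaimed.

The total training time is at most $2d^{R_0+1}$. If $k\ge2Q_0\log_2d$, the horizon in (3) with $m=k$ is at least $d^{Q_0-1}/8$, which is larger for large $d$. □

*Proof of Theorem 3.* Choose $i$ maximizing $D=k_{i+1}-k_i$. Then
$$D\ge\frac{k-1}{L-1}\ge\frac kL\ge8\log_2(8kT).$$
Write $s=k_i$ and $P=\{t_1,\dots,t_s\}$, and consider the end of stage $i$.

We first show that at least half the keys outside $P$ are unclaimed. If $2H+k\le d$, this holds because each head claims at most one key.

Otherwise we may assume that stage $i$ is fitted. By (1), $\mu_W(P)>1/2$. For each $a\in[d]$,
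$$\prod_h(1-2p_{ha})=1-2\Pr(a\text{ is drawn an odd number of times}).$$
This is negative for $a\in P$ and positive for $a\notin P$. So each key of $P$ is claimed by an odd number of heads, and every other key by an even number. At most $(H-s)/2\le(d-s)/2$ keys outside $P$ are therefore claimed.

Condition on $(t_1,\dots,t_s)$ and the history of row 0 so far. The next $D$ secret keys are a uniform sample without replacement from $[d]\setminus P$. For such a sample of $[0,1]$-valued quantities, the mean falls at least $y$ below its expectation with probability at most $e^{-2Dy^2}$ (Hoeffding, 1963). Hence, except with probability $e^{-D/8}$, these keys include $m\ge D/4$ unclaimed ones.

In that case $2^{-m/2}\le1/(8kT)$, and every later target contains these $m$ keys. If all biases are at most $1/(8kT)$, the horizon in (3) is at least $T$. The final squared error is then at least $1-4/(8kT)\ge1/2$, so the last stage is not fitted. □

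*Proof of Proposition 1.* Split $A$ into pairs. Give each pair $\{a,b\}$ two heads, and for now set their logits on all other keys, including BOS, to $-\infty$. One head puts attention $\sigma(v_1)$ on $a$, and the other puts $\sigma(v_2)$ on $b$. With $z_i=\tanh(v_i/2)$, their product is
$$\tfrac12(1+z_1z_2)x_ax_b+\tfrac12(1-z_1z_2).$$

Start every $v_i$ at $1/m$. By symmetry they keep a common value $v$. Put $z=\tanh(v/2)$, $\pi=(1+z^2)/2$ and $s=(1+z^4)/2\le\pi$. Each $v_i$ is a difference of two trained logits, so differentiation gives
$$
v^+-v=\tfrac12z(1-z^2)\big(\pi^{m/2-1}-z^2s^{m/2-1}\big)\ge2^{-m/2}z(1-z^2)^2.
$$
Thus $z\ge1/(3m)$ throughout. While $1-z\ge\varepsilon/m$, we have $v\le\log(2m/\varepsilon)$, and each step adds at least $2^{-m/2}\varepsilon^2/(3m^3)$ to $v$. Within the stated number of steps,
$$\sup_x|f-\chi_A|\le m(1-z)<\varepsilon.$$

Finally replace $-\infty$ by $-\Gamma$. For large $\Gamma$, all initial log-odds are still at most $1/m$. The gradient is a bounded continuous function of the attention probabilities. Over a fixed number of steps, these probabilities therefore converge to the ones above as $\Gamma\to\infty$, and the strict error bound persists. □

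## C THE END-TO-END CONSTRUCTION

All estimates in this appendix are uniform in $A$ and in the head index, and $d$ is sufficiently large.

### C.1 Initialization and schedule

Define the odd function $G(v)=5z(1-z^2)-v$, where $z=\tanh(v/2)$.

**Lemma 4 (Period-two orbit).** *We have $G(v)\le0.895$ for $v\ge0$, and $G(v)\ge1.2v$ on $[0,0.6]$. On $[0.6,0.9]$, we have $G\ge0.72$ and $|G'|\le3/4$. In particular, $G$ has a fixed point $v_*\in[0.72,0.9]$.*

*Proof.* For $v\ge0$, the bounds $v/2-v^3/24\le z\le v/2$ give
$$v/2-v^3/6\le z(1-z^2)\le v/2.\tag{7}$$
Hence $\frac32v-\frac56v^3\le G(v)\le3z-5z^3\le2/\sqrt5$, which proves the bounds on $G$. On $[0.6,0.9]$, we have $z^2\in[0.08,0.18]$. There
$$G'=\tfrac52(1-z^2)(1-3z^2)-1\in[-0.06,0.75].\qquad\square$$

Set
$$\Lambda=2d^8,\qquad\delta=d/\Lambda,\qquad Y=d^2\Lambda.$$
Initialize head $j$ by
$$w_{j0}=0,\qquad w_{jj}=-\log(j\Lambda),\qquad w_{jb}=-\Gamma\quad(b\notin\{0,j\}).$$
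We take $\Gamma=\infty$ until the end of Section C.5.

Let $(n_j,Y_j)=(2d^2,Y)$ for $j\le3$, and $(n_j,Y_j)=(2d^2+1,d^2Y)$ for $j\ge4$. The schedule has rounds $j=1,\dots,d$, each with three phases:

1. **Waiting:** $3\Lambda/2$ steps of size 1.
2. **Amplification:** $n_j$ steps of size 20.
3. **Kick:** one step of size $10(1+v_*^{-1}\log Y_j)$.

It ends with $d^{11}+\lceil d^{2c+3}\rceil$ further steps of size 1. Since $Y_j\le2d^{12}$, each kick has size at most $200\log d$.

### C.2 Reduced dynamics

Only the logits $w_{ii}$ move. Put $v_i=w_{ii}$ for $i\in A$ and $v_i=-w_{ii}$ otherwise. Then $\pi_i=\sigma(v_i)$ is the attention of head $i$ on its correct key. Define
$$
z_i=2\pi_i-1,\qquad s_i=\tfrac12(1+z_i^2),\qquad M_i=\prod_{l\ne i}\pi_l,\qquad S_i=\prod_{l\ne i}s_l,\qquad S=\prod_ls_l.
$$
The heads read distinct bits, so $\frac12\mathrm{Err}_A=\frac12-\prod_i\pi_i+\frac12S$. The update is exactly
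$$v_i^+=v_i+\eta\,\pi_i(1-\pi_i)(M_i-z_iS_i).\tag{8}$$

Call head $i$ *wrong* if $v_i<0$. Its *odds* are $X_i=e^{|v_i|}$, and it is *parked* if $X_i\ge\Lambda/10$. If $X_i\ge\sqrt\Lambda$ and $1\le\eta\le200\log d$, then $v_i$ moves by $O(\eta/X_i)$ and keeps its sign. In that case $X_i\pi_i(1-\pi_i)$, $|z_i|$ and $s_i$ are all $1-O(1/X_i)$, so exponentiating (8) gives
$$X_i^+=X_i-\eta S+O(\eta M_i+\eta^2/X_i).\tag{9}$$

A step of round $j$ is *regular* if, when it begins, the heads other than $j$ satisfy three conditions: all are parked, at least three are wrong, and the wrong ones have odds at most $2Y$. At such a step write
$$
v=v_j,\qquad z=z_j,\qquad R=M_j/S_j,\qquad P_1=\sum_{i\ne j\text{ wrong}}\pi_i,\qquad P_2=\sum_{i\ne j\text{ wrong}}\pi_i^2.
$$
Regularity implies
$$
\begin{gathered}
S_j=1-O(\delta),\qquad M_i=O(\Lambda^{-2})\quad(i\ne j),\\
e^{-O(d\log d)}\le M_j\le R=O(\Lambda^{-3}),\qquad 1/Y\le P_1=O(\delta),\qquad P_2=O(\delta^2).
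\end{gathered}\tag{10}
$$
For $\eta\le20$, every parked logit moves by $O(1/\Lambda)$, so $R^+=(1+O(\delta))R$.

### C.3 The lag behind a moving equilibrium

**Lemma 5 (Second-order lag).** *There is a function $F=O(\delta)$ of the heads other than $j$ with the following property. For $\eta\in\{1,20\}$, define*
$$E_\eta=\frac v{2R}-1+F+(\eta-16)P_1^2-16P_2.$$
*At every regular step of size $\eta$ with $|v|\le100R$,*
$$E_\eta^+=\big(1-\eta/8+O(\delta)\big)E_\eta+O(\delta^3).$$

*Proof.* Put $\gamma=\eta S_j/8=\eta/8+O(\delta)$.

**Parked heads.** Since $s_j=\frac12+O(R^2)$, equations (8) and (10) give, for $i\ne j$,
$$v_i^+-v_i=-4\gamma\,\pi_i(1-\pi_i)\frac{z_i}{s_i}+O(\Lambda^{-3}).\tag{11}$$
We have $\log R=\sum_{i\ne j}\varphi(v_i)$, where
$$\varphi(v_i)=\log(\pi_i/s_i),\qquad\varphi'(v_i)=(1-\pi_i)(1-2\pi_iz_i/s_i).$$
The derivative is a smooth function of $\pi_i\in[0,1]$. Hence $\varphi''=O(1/\Lambda)$ along the step of a parked head. Taylor expansion gives
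$$
\log\frac{R^+}R=\gamma F+O(\delta^3),\qquad F=\sum_{i\ne j}\omega(\pi_i),\qquad\omega(\pi_i)=-4\pi_i(1-\pi_i)\frac{z_i}{s_i}\varphi'(v_i).\tag{12}
$$

The function $\omega$ is smooth on $[0,1]$. It equals $4\pi+O(\pi^2)$ near 0 and has a double zero at 1. Therefore $F=4P_1+O(\delta^2)$.

By (11), a wrong parked head has $\pi_i^+-\pi_i=\eta\pi_i^2/2+O(\delta\Lambda^{-2})$. Every other parked head has $\pi_i^+-\pi_i=O(\Lambda^{-2})$ and $\omega'(\pi_i)=O(1/\Lambda)$. Summing,
$$F^+=F+2\eta P_2+O(\delta^3),\tag{13}$$
while $P_1^2$ and $P_2$ change by $O(\delta^3)$.

**The balanced head.** Let $\zeta=1-v/(2R)$, which is $O(1)$. As $z=v/2+O(R^3)$, equation (8) gives
$$v^+/2=v/2+\gamma(R-v/2)+O(R^3).$$
Dividing by $R^+$ and using (12),
$$\zeta^+=\Phi(\zeta)+O(\delta^3),\qquad\Phi(y)=1-e^{-\gamma F}\big(1-(1-\gamma)y\big).$$

Put $J=(\eta-16)P_1^2-16P_2=O(\delta^2)$, so that $E_\eta=F+J-\zeta$. Expanding to second order,
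$$
\begin{aligned}
\Phi(F+J)&=F+J-\gamma J-\gamma F^2+\tfrac12\gamma^2F^2+O(\delta^3)\\
&=F+J-\tfrac\eta8J-2\eta P_1^2+\tfrac{\eta^2}8P_1^2+O(\delta^3)\\
&=F+J+2\eta P_2+O(\delta^3).
\end{aligned}
$$
By (13), this equals $F^++J^++O(\delta^3)$. Hence $E_\eta^+=\Phi(F+J)-\Phi(\zeta)+O(\delta^3)$. The affine map $\Phi$ has slope $e^{-\gamma F}(1-\gamma)=1-\eta/8+O(\delta)$. □

### C.4 One head per round

**Lemma 6 (Outcome of a round).** *Every step of the $d$ rounds is regular. Immediately after the kick of round $j$,*
$$v_j=(-1)^{n_j+1}\log Y_j+o(1).$$

*Proof.* We argue by induction over the steps. We also prove that $\Lambda/5\le X_j\le1.1\Lambda$ at the start of round $j$, which is true for $j=1$.

**Regularity.** Over all $d$ rounds, both $\sum\eta$ and $\sum\eta^2$ are $O(d\Lambda)$. Suppose we are in round $j$ and all earlier steps were regular. By (9) and (10), a head's accumulated error in (9), outside its own round, is $O(d)$. This has two consequences.

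- Each head $i<j$ keeps the sign given by its kick and has odds $(1+o(1))Y_i$.
- Each head $i>j$ still favors BOS and has odds at most $d\Lambda+O(d)$. For $i,i'>j$, we have $X_i-X_{i'}=(i-i')\Lambda+O(d)$. At the start of the round, this identity also holds for $i'=j$.

For $j\ge4$, heads 1, 2 and 3 are wrong. For $j\le3$, the heads indexed by $A\setminus\{1,2,3\}$ are wrong, and there are at least three of them. So the next step is regular provided that $X_{j+1}\ge\Lambda/10$. This condition is absent when $j=d$.

**Arrival.** While $X_j>\sqrt\Lambda$, we have $S=1-O(\Lambda^{-1/2})$ and $X_j^+=X_j-S+O(\Lambda^{-1/2})$. So $X_j\le\sqrt\Lambda$ within $1.2\Lambda$ steps. Up to that time, $X_{j+1}-X_j=\Lambda+O(\sqrt\Lambda)$.

While $1/5<|v|\le\frac12\log\Lambda$, equations (8) and (10) show that each step decreases $|v|$ by $\Omega(\Lambda^{-1/2})$. Thus $|v|\le1/5$ after $o(\Lambda)$ more steps. For the rest of the waiting phase, (7) and (8) give
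$$|v^+|\le0.9|v|+R/4.\tag{14}$$
In particular, $|v|\le1/5$ persists, and $S\le s_j\le0.505$.

The amplification and kick have total step size $O(d^2)$. Therefore, throughout the round,
$$X_{j+1}\ge\Lambda-0.505\cdot\tfrac32\Lambda-o(\Lambda)\ge\Lambda/5.$$
At the end of the round, also $X_{j+1}\le\Lambda+o(\Lambda)$. This proves regularity and the entry condition for the next round.

**Settling.** More than $2d^2$ waiting steps remain once (14) applies. By (10), (14) and $R^+=(1+O(\delta))R$, we have $|v|\le3R$ after $d^2$ of them and until the phase ends. Lemma 5 with $\eta=1$ then gives $E_1=O(\delta^3)$ at the end of the phase. Since $\delta^3=1/(2dY^2)$, at that time
$$E_{20}=E_1+19P_1^2\ge18/Y^2=36d\,\delta^3.$$

**Amplification.** While $|v|\le100R$, Lemma 5 multiplies $E_{20}$ by $-3/2+o(1)$ at each step. On the other hand, $|v|\le100R$ forces $|E_{20}|\le52$. So $|v|>100R$ for the first time after some $n_0=O(\log d)$ amplification steps. At that time $v/(2R)=E_{20}+1+O(\delta)$ has the sign of $E_{20}$, namely $(-1)^{n_0}$.

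For steps of size 20, equation (8) gives
$$|v^++G(v)|\le O(\delta)|v|+5R.$$
By Lemma 4, while $100R<|v|\le0.6$, each step reverses the sign of $v$, multiplies $|v|$ by at least 1.1, and leaves $|v|\le0.9$. In particular, $|v|>100R$ persists. By (10), $|v|$ enters $[0.6,0.9]$ within $O(d\log d)$ steps.

It stays in that interval, the sign keeps alternating, and
$$\big||v^+|-v_*\big|\le\tfrac34\big||v|-v_*\big|+O(\delta).$$
The phase therefore ends with $v=(-1)^{n_j}v_*+O(\delta)$.

**Kick.** The equation $G(v_*)=v_*$ says that $z(1-z^2)/4=v_*/10$ at $v=v_*$. By (8), a step of size $\eta$ gives
$$v^+=(-1)^{n_j}v_*(1-\eta/10)+O(\eta\delta).$$
Substituting $\eta=10(1+v_*^{-1}\log Y_j)$ completes the induction. □

### C.5 Proof of Theorem 4

After round $d$, heads 1, 2 and 3 are wrong with odds at most $2Y$. Every other head has $v_i>0$ and odds at least $d^2Y/2$. All remaining steps have size 1.

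**Correcting the first three heads.** By (9), the other heads keep odds at least $d^2Y/4$ for the next $O(Y)$ steps. During this time $S_i\ge1/5$ for $i\le3$.

By (8), a nonpositive $v_i$ never decreases. A nonnegative $v_i$ stays nonnegative, because $v_i^+\ge v_i-z_i/4$. While $v_i\le-1$, each step adds $\Omega(1/X_i)$ to $v_i$, and so reduces $X_i$ by $\Omega(1)$. Within $O(Y)$ steps, all three heads therefore have $v_i\ge-1$.

Then $M_i=\Omega(1)$ for $i\le3$, so any negative $v_i$ increases by $\Omega(1)$ per step. All $v_i$ are nonnegative after $O(Y)\le d^{11}$ steps in total.

**Sharpening.** Now $\pi_i-s_i=(1-\pi_i)z_i\ge0$ for every head, so $M_i\ge S_i$. Equation (8) gives
$$v_i^+-v_i\ge\pi_i(1-\pi_i)(1-z_i)M_i\ge(1-\pi_i)^2M_i.$$
All $v_i$ increase from here on. Since $\prod_{i\ge4}\pi_i=1-o(1)$, we have $M_i\ge1/9$ at all later times.

Put $\varepsilon=d^{-c-1}/4$. While $1-\pi_i>\varepsilon$, we have $v_i<\log(1/\varepsilon)$, and $v_i$ gains at least $\varepsilon^2/9$ per step. After $\lceil d^{2c+3}\rceil$ steps, every head has $1-\pi_i\le\varepsilon$. Telescoping the product gives
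$$\sup_x|f-\chi_A|\le2\sum_i(1-\pi_i)\le d^{-c}/2.$$

**Finite logits.** Let $N$ be the length of the schedule, and set $\Gamma=N^2$. Every head then starts with BOS attention at least $1-1/\Lambda-de^{-\Gamma}\ge1-d^{-8}$.

Let $\bar W^r$ be the trajectory analyzed above, with $-\Gamma$ written in place of $-\infty$. Every softmax denominator is at least 1, so this replacement changes each attention probability by at most $de^{-\Gamma}$. The predictor and the gradient coordinates
$$p_{hb}\,\mathbb E\Big[(f-\chi_A)(x_b-u_h)\prod_{l\ne h}u_l\Big]$$
are $d^{O(1)}$-Lipschitz in the attention probabilities, and hence in the logits, in maximum norm.

The true trajectory starts at $W^0=\bar W^0$ and therefore satisfies
$$\|W^{r+1}-\bar W^{r+1}\|_\infty\le d^{O(1)}\big(\|W^r-\bar W^r\|_\infty+e^{-\Gamma}\big).$$
Its final predictor differs from the one analyzed above by at most $d^{O(N)}e^{-N^2}\le d^{-c}/2$ on every input. This proves Theorem 4. □
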